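# Root Cause Identification for Collective Anomalies Shorter than the Maximal Lag: A Four-Fifths Law for Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how long a collective anomaly must last before one can decide whether a vertex of an acyclic summary causal graph with loops is a root cause. It considers centered linear Gaussian systems with a known normal regime, bounded covariances, and changes of direct effects that are excited by the data. For a vertex with $d$ parents and maximal lag $\gamma$, the regressions of EasyRCA need more than $d\gamma$ anomalous points. We show that, for fixed $d$, a fixed small change of size $\rho$ and large $\gamma$, the optimal anomaly size in the worst case over graphs has order $(d\gamma/\rho^2)^{4/5}$. The upper bound requires no sparsity and no stationarity in the anomalous regime. The matching lower bound uses a large upstream graph and parents with nearly singular covariance. For a well-conditioned system on two vertices with loops, we prove a lower bound of order $\gamma^{2/3}/(\log\gamma)^{1/3}$. In contrast, order $\sqrt\gamma$ suffices when the anomalous law of the parents is known.

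## 1 INTRODUCTION

In a monitored system, normal data are plentiful and anomalous data are scarce. Assaad, Ez-zejjari and Zan (2023) designed EasyRCA for this situation. It takes an acyclic summary causal graph with loops (ASCGL) of the normal regime and reads some root causes from the graph and the times at which anomalies appear. It finds the others by comparing direct effects between the two regimes.

A summary graph does not specify lags, so this comparison adjusts for every parent at every lag up to a maximum $\gamma$. With $d$ parents, the anomalous regression has at least $d(\gamma+1)$ unknowns and is underdetermined on any shorter anomaly. It is natural to ask how far this requirement can be lowered.

With unlimited normal data one might hope for $\sqrt\gamma$ points, as in regression with a known design distribution. However, every vertex that needs a test has an anomalous parent. The distribution of its regressors has therefore changed, and normal data do not reveal how.

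This paper shows that the worst-case exponent is $4/5$. The table gives the orders of the anomaly size under the assumptions of Section 2, for fixed $d$, a fixed small change and $\gamma\to\infty$.

| Setting | Sufficient | Necessary |
|---|---|---|
| Anomalous law of the parents known | $\gamma^{1/2}$ | not studied here |
| Graph $X\to Y$ with loops, well conditioned | $\gamma^{4/5}$ | $\gamma^{2/3}/(\log\gamma)^{1/3}$ |
| Worst case over all ASCGLs | $\gamma^{4/5}$ | $\gamma^{4/5}$ |

Thus root causes can be identified from anomalies much shorter than one lag window. On the other hand, an upstream root cause can hide a downstream one for polynomially longer than the square-root rate suggests.

Section 2 states the problem and Section 3 reviews related work. Section 4 gives the method and its guarantee. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 PROBLEM SETUP

We consider a centered linear structural causal model over finitely many observed time series. Lags are at most $\gamma$, and the noises are independent Gaussians with positive variances. The summary graph $\mathcal G$ has an edge $X\to Y$ when some $X_{t-k}$ enters the mechanism of $Y_t$. It is an ASCGL, meaning that its only directed cycles are loops. The normal regime is stationary and known exactly.

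**Definition 1 (Incident).** In an *incident*, each vertex of a set of *root causes* switches once to another mechanism of the same form, using only its parents in $\mathcal G$. Coefficients and noise variances may change. The anomaly *appears* on $V$ at the first time $t$ at which $V_t$ is produced by a changed mechanism, or descends from a variable so produced.

The set $\mathcal A$ of anomalous vertices and the times of appearance are given. As in the simulations of Assaad et al. (2023), a root cause switches at its time of appearance.

Ignoring loops, an anomalous vertex is a *sub-root* if it has no anomalous parent. It is *time defying* if its anomaly precedes those of all its anomalous parents. Such vertices are root causes (Assaad et al., 2023, Proposition 5).

Fix any other $Y\in\mathcal A$, with parents $X^1,\dots,X^d$ besides itself. Shift time so that its anomaly is observed at $t=1,\dots,n$, and call $n$ the *anomaly size*. Let $W_t$ collect $X^j_{t-k}$ for $1\le j\le d$ and $0\le k\le\gamma$, together with $Y_{t-1},\dots,Y_{t-\gamma}$ if $Y$ has a loop. After rescaling $Y$,

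$$Y_t=\beta^\top W_t+\xi_t\quad(t\le0),\qquad Y_t=(\beta+\Delta)^\top W_t+\sigma\xi_t\quad(1\le t\le n),$$

where $\xi_t\sim N(0,1)$. The vector $\Delta$ contains the changes in the direct effects on $Y$. The vertex $Y$ is not a root cause exactly when $\Delta=0$ and $\sigma=1$. Define

$$R_t=Y_t-\beta^\top W_t\quad(1\le t\le n),\qquad \Gamma=\frac1n\sum_{t=1}^nE[W_tW_t^\top].$$

Let $a(z)=1-\sum_{k\ge1}\beta_{0,k}z^k$, where $\beta_{0,k}$ is the normal coefficient of $Y_{t-k}$. Fix a known constant $\kappa\ge1$.

**Assumption 1 (Boundedness).** Each of the vectors $(X^j_t)_{1-\gamma\le t\le n}$, $(Y_t)_{1-\gamma\le t\le n}$ and $R$ has a covariance matrix of operator norm at most $\kappa$. Moreover, $|a(z)|\ge1/\kappa$ for $|z|\le1$.

For a stationary series, the covariance condition follows from a bound on the spectral density. It also allows the transients that follow an intervention.

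**Assumption 2 (Excitation).** $\Delta^\top\Gamma\Delta\ge\|\Delta\|^2/\kappa$.

This holds whenever $\Gamma\succeq I/\kappa$. Some condition of this kind is needed, since a change with $\Gamma\Delta=0$ does not affect the data. We call an incident *admissible* if it satisfies both assumptions.

**Problem.** Given $\mathcal G$, the normal regime, the times of appearance and all series up to time $n$, decide whether to flag $Y$. The *risk at size $\rho$* is the sum of two suprema over admissible incidents: the probability of flagging $Y$ when it is not a root cause, and the probability of missing it when $\|\Delta\|\ge\rho$. We want the smallest $n$ for which the risk can be made small.

## 3 RELATED WORKS

The guarantee for EasyRCA (Assaad et al., 2023) takes the distributions of both regimes as given. Ferreira and Assaad (2024) characterize when direct effects are identifiable from summary graphs. Ruer et al. (2026) find changed direct effects through difference graphs, assuming perfect equality tests and a maximal lag much smaller than the sample. These results do not bound the required anomaly size.

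Li et al. (2022) and Guo et al. (2026) score anomalous data by their residuals under the normal mechanism, which is also our starting point. Guo et al. need few anomalous samples when the interventions are large mean shifts. In our hard instances, the residual has mean zero and nearly its normal variance.

The closest statistical results concern regression with $p$ regressors and independent rows. With known design covariance, a dense signal of constant size is detectable from order $\sqrt p$ rows, and this is optimal (Verzelen and Villers, 2010; Ingster et al., 2010; Dicker, 2014). With unknown covariance, Kong and Valiant (2018) show that the optimal exponent of $p$ for estimating the unexplained variance tends to one as the required error tends to zero. Our rows are shifts of the same trajectories, so these results do not apply. The exponent here stays at $4/5$ however small the fixed change is.

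Our two main statistics are variants of classical ones: sums of squared cross-covariances (Haugh, 1976; Hong, 1996) and the integrated squared periodogram (Milhøj, 1981). The lower bounds borrow variance matching from the regression literature above, and the idea of hiding a signal in an unknown covariance from Kong and Valiant. One construction also uses the cyclic prefix from digital communications (Peled and Ruiz, 1980). To our knowledge, the $4/5$ rate and both lower bounds are new.

## 4 ROOT CAUSE IDENTIFICATION FROM SHORT ANOMALIES

In this section the incident is admissible, $C$ denotes constants depending only on $\kappa$, and $N=n+\gamma$. We use two standard facts about a polynomial $F$ of a Gaussian vector $x$.

- *Poincaré inequality* (Boucheron et al., 2013): $\operatorname{Var}F\le\|\operatorname{Cov}x\|\,E\|\nabla F\|^2$.
- *Hypercontractivity* (Janson, 1997): if $F$ has degree at most $k$, then $\|F\|_{L^s}\le(s-1)^{k/2}\|F\|_{L^2}$ for $s\ge2$.

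### 4.1 Removing the loop

Extend $R$ by zero outside $\{1,\dots,n\}$, write $1/a(z)=\sum_{i\ge0}\psi_iz^i$, and set

$$X^0_t=Y_t-\sum_{i\ge0}\psi_iR_{t-i}.$$

This is the trajectory that $Y$ would follow if its residuals vanished from time 1 onward. Restrict $X^0,\dots,X^d$ to $\{1-\gamma,\dots,n\}$ and extend them by zero. By Assumption 1, $\|\operatorname{Cov}X^0\|\le C$.

Write $\hat x(\omega)=\sum_tx_te^{-i\omega t}$, and let $\int$ denote the average over $\omega\in[0,2\pi]$. Define

$$P=\frac{|\hat R|^2}{n},\qquad Q_j=\frac{|\hat X^j|^2}{N},\qquad Q=\frac1{d+1}\sum_{j=0}^dQ_j,\qquad p=EP,\qquad q=EQ.$$

The functions $p$ and $EQ_j$ are bounded by $C$. Finally, set

$$c_{j,k}=\sum_tE[R_tX^j_{t-k}],\qquad \mathcal S=\sum_{j=0}^d\sum_{k\in\mathbb Z}c_{j,k}^2.$$

**Proposition 1.** If $Y$ is not a root cause, then $R$ is standard Gaussian and independent of $(X^0,\dots,X^d)$. In every case,

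$$\|\Delta\|^2\le C\Big(\mathcal S/n^2+\int(p-1)^2\Big).$$

*Proof.* For $t\le0$ we have $X^0_t=Y_t$. For $t\ge1$, $X^0$ follows the normal recursion of $Y$ without noise. Hence $X^0$ is a function of the parents and of $(Y_t)_{t\le0}$. Since $\mathcal G$ is an ASCGL, the whole trajectories of the parents are independent of the noise of $Y$. This proves the first claim.

Since $\xi_t$ is independent of $W_t$, we have $\sum_tE[R_tW_t]=n\Gamma\Delta$. The coordinate for $X^j_{t-k}$ is $c_{j,k}$. The coordinate for $Y_{t-k}$ is

$$c_{0,k}+\sum_{i\ge0}\psi_iv_{k+i},\qquad v_h=\sum_tE[R_tR_{t-h}].$$

Parseval's identity gives $\sum_{h\ge1}v_h^2\le n^2\int(p-1)^2$. Filtering by $\psi$ has operator norm at most $\kappa$, so

$$n^2\|\Gamma\Delta\|^2\le2\mathcal S+2\kappa^2n^2\int(p-1)^2.$$

Assumption 2 gives $\|\Gamma\Delta\|\ge\|\Delta\|/\kappa$. ∎

### 4.2 Identifying root causes from periodograms

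Consider

$$T_1=\int(P-1)Q,\qquad T_2=\int(P^2-4P+2),\qquad T_3=\int(P-1)(Q-q).$$

The first two are computable from the data. The third requires $q$ and serves as a benchmark.

**Proposition 2.** If $Y$ is not a root cause, then $ET_1=ET_3=0$ and $ET_2=1/n$. In every case,

$$ET_2\ge2\int(p-1)^2,\qquad ET_3\ge\frac{\mathcal S}{(d+1)nN},\qquad ET_1\ge ET_3-C\sqrt{ET_2}.$$

*Proof.* For complex linear functions $A,B$ of a centered Gaussian vector, Isserlis' formula reads

$$E|A|^2|B|^2=E|A|^2\,E|B|^2+|EA\bar B|^2+|EAB|^2.$$

Taking $A=B=\hat R$ gives

$$ET_2=2\int(p-1)^2+n^{-2}\int|E\hat R^2|^2.$$

For standard Gaussian $R$, we have $p=1$ and the last integral equals $n$. The values $ET_1=ET_3=0$ follow from the independence in Proposition 1.

Taking $A=\hat R$ and $B=\hat X^j$ gives the bound on $ET_3$, because $\int|EA\bar B|^2=\sum_kc_{j,k}^2$. Finally, $ET_1-ET_3=\int(p-1)q$, and Cauchy–Schwarz gives the last bound. ∎

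**Proposition 3.** $\operatorname{Var}T_1\le C/n$, $\operatorname{Var}T_2\le C/n$ and $\operatorname{Var}T_3\le C/N$.

*Proof.* By Minkowski's inequality, it suffices to treat each $Q_j$ in place of $Q$. The pair $(R,X^j)$ has covariance norm at most $C$. Differentiation and Bessel's inequality give

$$\|\nabla_RT_1\|^2\le\frac4n\int PQ_j^2,\qquad \|\nabla_{X^j}T_1\|^2\le\frac4N\int(P-1)^2Q_j,\qquad \|\nabla T_2\|^2\le\frac4n\int P(2P-4)^2.$$

Each fixed moment of $P(\omega)$ and $Q_j(\omega)$ is bounded uniformly in $\omega$. The Poincaré inequality proves the first two claims.

The gradient of $T_3$ in $X^j$ equals that of $T_1$. For its gradient in $R$, note that $P$ has degree less than $n$. We may therefore replace $Q_j-EQ_j$ by its projection $\tilde Q$ on trigonometric polynomials of degree less than $n$. This gives $\|\nabla_RT_3\|^2\le(4/n)\int P\tilde Q^2$.

The variable $N\tilde Q(\omega)$ is a centered quadratic form in $X^j$, whose matrix has entries $\cos(\omega(t-s))\mathbf 1_{|t-s|<n}$. Its squared Frobenius norm is at most $2nN$, so $E\tilde Q(\omega)^2\le Cn/N$. Cauchy–Schwarz and hypercontractivity give $E[P\tilde Q^2]\le Cn/N$, which proves the last claim. ∎

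These bounds explain the exponent. A change contributes about $n\|\Delta\|^2/(dN)$ to $T_1$. The unknown $q$ introduces a bias that $T_2$ controls only to order $n^{-1/4}$.

### 4.3 An algorithm for root cause identification

For a level $\alpha\in(0,1)$, put $\lambda=\log(8/\alpha)$ and $D_x=C_1\lambda^2/\sqrt x$. Here $C_1\ge1$ is a sufficiently large constant depending only on $\kappa$.

**Algorithm 1.** For each $Y\in\mathcal A$:

1. If $Y$ is a sub-root or is time defying, flag it.
2. Otherwise compute $R$, $X^0$, $T_1$ and $T_2$, and flag $Y$ if $\max(T_1,T_2)>2D_n$.

The integrands are trigonometric polynomials of degree less than $2N$. Step 2 therefore takes $O(dN\log N)$ operations with the fast Fourier transform.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(a) Step 2 flags a vertex that is not a root cause with probability at most $\alpha$. It flags $Y$ with probability at least $1-\alpha$ if

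$$\|\Delta\|^2\ge C\lambda\,\frac{d(n+\gamma)}{n^{5/4}}.$$

(b) Suppose that the joint law of the parents and $(Y_t)_{t\le0}$ in the incident is given. Then flagging when $T_3>2D_N$ or $T_2>2D_n$ has the same guarantees under the condition $\|\Delta\|^2\ge C\lambda^2d\sqrt{n+\gamma}/n$.

*Proof.* The statistics have degree four. Apply Proposition 3, hypercontractivity with $s=\lambda$, and Markov's inequality. With probability at least $1-\alpha$, the statistics $T_1,T_2$ are within $D_n$ of their means and $T_3$ is within $D_N$ of its mean. We work on this event. By Proposition 2, neither rule flags a vertex that is not a root cause.

If rule (a) does not flag $Y$, then $ET_1,ET_2\le3D_n$. Propositions 1 and 2 give

$$\|\Delta\|^2\le C\frac{dN}{n}\big(D_n+\sqrt{D_n}\big).$$

When $D_n\le1$, this is at most $C\lambda dN/n^{5/4}$. When $D_n>1$, the same bound follows from $\|\Delta\|^2\le\kappa\Delta^\top\Gamma\Delta\le\kappa n^{-1}\sum_tER_t^2\le\kappa^2$.

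In (b), the given law determines $q$. If the rule does not flag $Y$, the same propositions give $\|\Delta\|^2\le C(dND_N/n+D_n)\le C\lambda^2d\sqrt N/n$. Enlarging $C$ proves both claims. ∎

Using level $\alpha/|\mathcal A|$ makes the guarantee simultaneous over all tested vertices that satisfy the assumptions.

## 5 LOWER BOUNDS

In this section all constants are absolute. We construct two priors on admissible incidents, one in which $Y$ is not a root cause and one in which $\|\Delta\|\ge\rho$. The risk of every procedure is at least one minus the total variation distance between the two resulting laws of the data. We use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. Conditioning a prior on an event of probability $1-\epsilon$ changes the law of the data by at most $\epsilon$ in total variation.

### 5.1 Hiding a change at one frequency

Fix an integer $m\ge4$. Let $y$ have density $f(y)\propto y^4e^{-2y}\mathbf 1_{y>0}$. For independent standard exponential variables $E_i$, define

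$$S_j=\sum_{i=0}^{j-1}\frac{E_i}{m+i},\qquad h_j(y)=\frac{E_S\,f(y-S_j)}{f(y)},\qquad h=h_1.$$

Let $Z\in\mathbb C^m$ and $\zeta\in\mathbb C$ be standard circular complex Gaussians. Let $u$ be uniform on the unit sphere of $\mathbb C^m$. Take $y,Z,\zeta,u$ independent, and set

$$U=e^{-y/2}Z,\qquad V=\sqrt{rh(y)}\,u^*Z+\sqrt{1-r}\,\zeta.$$

Thus $V$ depends linearly on a regressor $U$ of unknown scale. The factor $h$ ties the strength of the effect to that scale, in such a way that $E[|V|^2\mid U]=1$ exactly.

**Proposition 4.** There is $r_0\in(0,1/4)$ such that, for $0<r\le r_0$,

$$\chi^2\big(\operatorname{Law}(U,V)\,\|\,\operatorname{Law}(U,\zeta)\big)\le Cr^4/m^4.$$

*Proof.* Put $w=u^*Z$, which is standard complex Gaussian and independent of $y$. We first show that

$$E\big[h_j(y)|w|^{2j}/j!\mid U\big]=1.\tag{1}$$

Averaging $|w|^{2j}/j!$ over $u$ gives $\|Z\|^{2j}/(m(m+1)\cdots(m+j-1))$. Reweighting by this factor changes the law of $\|Z\|^2$ from $\mathrm{Gamma}(m)$ to $\mathrm{Gamma}(m+j)$ and leaves the direction of $Z$ uniform. Reweighting by $h_j(y)$ changes the law of $y$ to that of $y+S_j$.

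Now $e^{-E_i/(m+i)}$ has law $\mathrm{Beta}(m+i,1)$. The product of independent $\mathrm{Beta}(b,1)$ and $\mathrm{Gamma}(b+1)$ variables has law $\mathrm{Gamma}(b)$. Applying this $j$ times shows that the two reweightings together preserve the law of $U$. This proves (1).

Next we compare $h_j$ with the power $h^j$. Put $\Lambda=2+4/y$. The density $f$ is twice continuously differentiable on $\mathbb R$, and

$$|f^{(i)}(y-s)|\le\Lambda^ie^{2s}f(y)\qquad(s\ge0,\ i=0,1,2).$$

Since $S_j\le(E_0+\dots+E_{j-1})/m$ and $m\ge4$,

$$Ee^{2S_1}\le2,\qquad E[S_1e^{2S_1}]\le4/m,\qquad E[S_j^2e^{2S_j}]\le j(j+1)2^{j+2}/m^2.$$

Consequently $0\le h\le2$ and $|h-1|\le4\Lambda/m$. Taylor's formula and $|ES_j-j/m|\le j^2/m^2$ give

$$\Big|h_j(y)-1+\frac{jf'(y)}{mf(y)}\Big|\le\frac{C^j\Lambda^2}{m^2}.$$

Also $|h^j-1-j(h-1)|\le j^22^j(h-1)^2$. Combining these estimates yields $|h^j-h_j|\le C^j\Lambda^2/m^2$.

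Set $\mu_j=E[h(y)^j|w|^{2j}/j!\mid U]$. We have $E\Lambda^4<\infty$ and $\||w|^{2j}/j!\|_{L^2}\le2^j$. Hence (1) and Jensen's inequality give

$$\mu_0=\mu_1=1,\qquad\|\mu_j-1\|_{L^2}\le C^j/m^2.\tag{2}$$

The Laguerre polynomials $\ell_k(x)=\sum_j\binom kj(-x)^j/j!$ form an orthonormal basis for the law of $|\zeta|^2$. Their generating function is $(1-z)^{-1}e^{-xz/(1-z)}$. Integrating it against a Gaussian gives, for $v\in\mathbb C$,

$$E\,\ell_k\big(|\sqrt r\,v+\sqrt{1-r}\,\zeta|^2\big)=r^k\ell_k(|v|^2).$$

Therefore, for $k\ge1$,

$$E[\ell_k(|V|^2)\mid U]=r^k\sum_{j=0}^k\binom kj(-1)^j(\mu_j-1).$$

By (2), this vanishes for $k=1$ and has $L^2$ norm at most $(Cr)^k/m^2$ for $k\ge2$.

Given $U$, the law of $V$ is rotation invariant, so the likelihood ratio depends only on $(U,|V|^2)$. By Jensen's inequality and a Gaussian integral, its second moment is at most $(1-r^2)^{-1}Ee^{4r|w|^2}$, which is finite. Parseval's identity now bounds the divergence by $\sum_{k\ge2}(Cr)^{2k}/m^4$. This proves the claim for small $r_0$. ∎

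### 5.2 Hiding a change in an ASCGL

We now place independent copies of this construction at different frequencies. Suppose $3\le n\le\gamma/8$ and $r\le r_0$, and put

$$B=\lfloor\gamma/(2n)\rfloor,\qquad m=dB,\qquad\nu=\lfloor(n-1)/2\rfloor.$$

Then $m\ge\max\{4,d\gamma/(3n)\}$ and $n/4\le\nu\le n/2$. Index the coordinates of $\mathbb C^m$ by $(j,b)$, with $1\le j\le d$ and $0\le b<B$.

Take independent copies $(y_l,u_l,U_l)$ for $1\le l\le\nu$, and write $e_l(s)=e^{2\pi ils/n}$. Define

$$\tilde X^j_{s-2nb}=\frac2{\sqrt n}\operatorname{Re}\sum_lU_l^{(j,b)}e_l(s)\qquad(-n<s\le n),$$

$$\Delta_{j,2nb+k}=\frac2n\operatorname{Re}\sum_l\sqrt{rh(y_l)e^{y_l}}\;\overline{u_l^{(j,b)}}\,e_l(k)\qquad(0\le k<n).$$

Here $\Delta_{j,k}$ is the change for parent $j$ at lag $k$, and all other coordinates of $\Delta$ are zero. The signal $\tilde X$ occupies the times from $t_1=n-2nB+1$ to $n$. It consists of blocks of length $n$, each played twice. Set

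$$K_t=\sum_{j,k}\Delta_{j,k}\tilde X^j_{t-k},\qquad\tilde R_t=K_t+\sqrt{1-r}\,\xi_t\qquad(1\le t\le n).$$

We regard $\vartheta=(y_l,u_l)_l$ as the unknown parameter.

**Proposition 5.** The following hold.

(a) $\mathrm{KL}\big(\operatorname{Law}(\tilde X,\tilde R)\,\|\,\operatorname{Law}(\tilde X)\otimes N(0,I_n)\big)\le C\big(r^2+r^4n^5/(d\gamma)^4\big)$.

(b) Given $\vartheta$, both $\tilde X$ and $\tilde R$ are centered Gaussian with covariance norm at most 2.

(c) With probability at least $0.98$ over $\vartheta$,

$$r/64\le\frac1n\sum_tE[K_t^2\mid\vartheta]\le\|\Delta\|^2\le6400\,r.$$

*Proof.* Repeating each block makes the convolution circular. Orthogonality of the $e_l$ gives

$$K_t=\frac2{\sqrt n}\operatorname{Re}\sum_l\sqrt{rh(y_l)e^{y_l}}\,u_l^*U_l\,e_l(t).$$

Thus $U_l$ and the $l$th unitary Fourier coefficient of $\tilde R$ form independent copies of $(U,V)$. The remaining one or two real Fourier coefficients are independent $N(0,1-r)$ variables. Additivity of KL and Proposition 4 prove (a). Part (b) follows from $e^{-y_l}\le1$ and $h\le2$.

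For (c), Parseval's identity gives

$$\frac1n\sum_tE[K_t^2\mid\vartheta]=\frac{2r}n\sum_lh(y_l),\qquad\|\Delta\|^2=\frac{2r}n\sum_lh(y_l)e^{y_l}.$$

For $y\ge1/2$, Jensen's inequality gives $h(y)\ge E_S(1-S_1/y)_+^4\ge1/16$. Moreover, $\Pr(y<1/2)<0.004$ and $E[h(y)e^y]\le64$. By Markov's inequality, with probability at least $0.98$, at least half of the $y_l$ exceed $1/2$ and the average of $h(y_l)e^{y_l}$ is at most $6400$. ∎

This already gives a lower bound when an external intervention may set the parents to $\tilde X$. The next proof obtains it within Definition 1, where each vertex switches at most once and every series is observed.

**Theorem 2.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $d\ge1$, $3\le n\le\gamma/8$ and

$$0<\rho^2\le c\min\{1,\ d\gamma/n^{5/4}\}.$$

Then there are an ASCGL in which $Y$ has $d$ parents besides itself, a normal regime and times of appearance for which every procedure has risk at least $0.9$ at size $\rho$. All vertices other than $Y$ are sub-roots or time defying.

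*Proof.* Put $r=64\rho^2$. The graph has edges $F^i\to G^i\to X^j\to Y$ for $i\le M$ and $j\le d$, and a loop on $Y$. We will choose $M$ large, then $\epsilon>0$ small, then $\delta>0$ small.

Let $\Sigma=\operatorname{Cov}(\tilde X\mid\vartheta)$, a matrix of dimension $D=2nBd$. Independently of $\vartheta$, draw a uniform $D\times M$ matrix $O$ with orthonormal rows, and put $\Omega=\Sigma^{1/2}O$. The upstream mechanisms are as follows, where each vertex has its own standard noise $\xi$.

| Vertex | Normal mechanism | Switch time | Anomalous mechanism |
|---|---|---|---|
| $F^i_t$ | $\xi_t$ | $t_1+1$ | $\delta\xi_t$ |
| $G^i_t$ | $\delta F^i_t+\delta\xi_t$ | $t_1$ | $F^i_t+\delta\xi_t$ |
| $X^j_t$ | $\delta\sum_iG^i_t+\xi_t$ | $t_1-1$ | $\sum_i\sum_{k=0}^{2nB-1}\Omega_{(j,t_1+k),i}G^i_{t-k}+\epsilon\xi_t$ |

The $F^i$ are sub-roots, and the $G^i$ and $X^j$ are time defying. The normal mechanism of $Y$ is

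$$Y_t=\tfrac12Y_{t-1}+d^{-1/2}\sum_jX^j_{t-\tau}+\xi_t,\qquad\tau=2-t_1\le\gamma.$$

Its anomaly therefore appears at time 1. Under the first prior, $Y$ keeps this mechanism. Under the second, it switches at time 1 with change $\Delta$ and $\sigma^2=1-r$, and $\vartheta$ is conditioned on the event in Proposition 5(c).

*Admissibility.* At $\delta=0$ we have $G_t=F_{t_1}\mathbf 1_{t=t_1}$. On $\{t_1,\dots,n\}$, the parents then equal $\Omega F_{t_1}+\epsilon\xi$, and $\Omega F_{t_1}\sim N(0,\Sigma)$ for every fixed $(\vartheta,O)$. The parameters $\Omega$ and $\Delta$ range over bounded sets. For small $\epsilon$ and $\delta$, Proposition 5(b,c) therefore gives Assumption 2 and the covariance bounds for the parents and $R$, with an absolute constant. The bound for $Y$ follows because its loop is stable. Under the second prior, $\|\Delta\|\ge\rho$.

*Comparison of the data.* The series $F$ and $G$, the parents before $t_1-1$, and $Y$ before time 1 have a joint law that does not depend on the incident. The rest of the data is equivalent to $R$ and the parents on $\{t_1-1,\dots,n\}$. We make three replacements, each of arbitrarily small cost in total variation.

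1. Remove the terms of order $\delta$ from the anomalous equations of the parents. These are finitely many shifts of Gaussians with variance $\epsilon^2$, so the cost tends to zero with $\delta$.
2. Replace the parents by $\Omega F_{t_1}$ in the equation for $R$. Since $\sigma^2\ge1/2$, the cost tends to zero with $\epsilon$.
3. Replace $OF_{t_1}$ by an independent $N(0,I_D)$ vector. Given $F_{t_1}$, it is distributed as $D$ coordinates of a uniform point on the sphere of radius $\|F_{t_1}\|$ in $\mathbb R^M$. As $M\to\infty$, we have $\|F_{t_1}\|^2/M\to1$, and this density converges pointwise to the standard Gaussian density. The cost tends to zero by Scheffé's lemma.

After these replacements, the two data sets arise by the same randomization from $(\tilde X,\xi)$ and from $(\tilde X,\tilde R)$, apart from the conditioning on $\vartheta$. That conditioning costs at most $0.02$. For small $c$, Proposition 5(a) makes the total distance at most $0.1$. ∎

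**Corollary 1.** Fix $d\ge1$, $\kappa\ge\kappa_0$ and $0<\rho^2\le c$. Let $n^*$ be the least $n\ge3$ for which risk at most $1/2$ at size $\rho$ is attainable in every system of Section 2 where $Y$ has $d$ parents besides itself. For all sufficiently large $\gamma$,

$$n^*\asymp(d\gamma/\rho^2)^{4/5},$$

with constants depending only on $\kappa$.

*Proof.* Any fixed multiple of the right side is eventually below $\gamma/8$. Apply Theorem 1(a) with $\alpha=1/4$, and Theorem 2. ∎

### 5.3 Hiding a change behind a loop

Theorem 2 uses many upstream vertices and very small noises. Neither is needed to rule out the square-root rate. One changed loop is enough, because the dependence of $R$ on the parent can be absorbed into the unknown coefficients of that loop.

**Theorem 3.** There are absolute constants $c,\kappa_0,\gamma_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\gamma\ge\gamma_0$, $2\le n\le\gamma/(4\log\gamma)$ and

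$$0<\rho^2\le c\min\Big\{1,\ \frac{\gamma}{n^{3/2}\sqrt{\log n}}\Big\}.$$

Put $\tau=\lfloor\gamma/2\rfloor$ and consider the normal regime

$$X_t=\tfrac12X_{t-1}+\xi^x_t,\qquad Y_t=\tfrac12Y_{t-1}+X_{t-\tau+1}+\xi_t,$$

with anomalies appearing on $X$ at time $2-\tau$ and on $Y$ at time 1. Every procedure has risk at least $0.9$ at size $\rho$. This holds even when all noise variances lie in $[1/2,1]$ and all covariance eigenvalues of $X$ lie in $[1/4,16]$.

*Proof.* Put $r=4\rho^2\le1/2$, $J=\{2-\tau,\dots,n\}$ and $b=r^2n^3/\tau^2$. Taking $c$ small makes $r$, $b$ and $b\log n$ as small as we wish. Let $L$ be the lag operator and $\|\cdot\|_\infty$ the supremum on the unit circle. Set $\varepsilon_t=\xi^x_t\mathbf 1_{t\in J}$.

*The priors.* Let $\theta(z)=\sum_{h=1}^{n-1}\theta_hz^h$ have independent $N(0,s^2)$ coefficients. The Salem–Zygmund inequality states that $E\|\theta\|_\infty\le Cs\sqrt{n\log n}$ (Kahane, 1985). Choose $s^2=c_1/(n\log n)$ so that $\Pr(\|\theta\|_\infty>1/8)\le0.01$. Define

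$$a_\theta=\sum_{k=0}^K\frac{(-\theta)^k}{k!},\qquad K=\lfloor\gamma/(2n)\rfloor\ge\log\gamma.$$

This polynomial has constant term 1 and degree at most $\gamma/2$. Under both priors, the loop of $X$ changes so that $a_\theta(L)X_t=\varepsilon_t$ on $J$.

Under the first prior, $Y$ is unchanged. Under the second, draw $g(z)=\sum_{k=0}^{\tau-1}g_kz^k$ with independent $N(0,r/\tau)$ coefficients. Let the changes in the effects of $X$ be the coefficients of $ga_\theta$, and let $\sigma^2=1-r$. Then $R=g(L)\varepsilon+\sigma\xi$. Averaging over $g$ gives $R\mid\varepsilon\sim N(0,I+H)$, where

$$H_{tt'}=\frac r\tau\sum_{k=0}^{\tau-1}\big(\varepsilon_{t-k}\varepsilon_{t'-k}-\mathbf 1_{t=t'}\big).$$

Call this joint law of $(\varepsilon,R)$ $\mathbb P$. It does not involve $\theta$.

*Moment bounds.* Consider centered quadratic forms in $\varepsilon$ whose matrices have operator norm at most 1. Their joint cumulants of orders 2, 3 and 4 are sums of boundedly many traces of products of these matrices. Since $|J|\le2\tau$, these cumulants are $O(\tau)$.

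Each $(\tau/r)H_{tt'}$ is such a form. Two entries of $H$ are uncorrelated unless their values of $|t-t'|$ agree. In the expansion of $E\operatorname{tr}H^4$, each pairing therefore contributes for only $O(n^3)$ index tuples, and the fourth cumulants contribute $O(r^4n^4/\tau^3)$ in total. With $A=r^2n(n-1)/(2\tau)$, we obtain

$$E\operatorname{tr}H^2=2A+2r^2n/\tau,\qquad|E\operatorname{tr}H^3|+E\operatorname{tr}H^4\le Cb.\tag{3}$$

*Admissibility.* If $\|\theta\|_\infty\le1/8$, then $\|a_\theta-1\|_\infty\le1/4$. Hence $X=(I-\mathsf B)^{-1}\xi^x$ for an operator with $\|\mathsf B\|\le3/4$. This gives the stated eigenvalue bounds.

For large $\gamma$, we have $\|g\|^2\ge r/2$ with probability at least $0.99$. On these two events, $\|\Delta\|\ge\rho$ and $\Delta^\top\Gamma\Delta=\|g\|^2\ge\|\Delta\|^2/2$.

The matrix $\operatorname{Cov}(R\mid g)-I$ has entries $\sum_kg_kg_{k+|t-t'|}-r\mathbf 1_{t=t'}$. The same counting bounds the expected trace of its fourth power by $Cb$. Its norm is therefore at most 1 outside an event of probability $Cb$. The covariance bound for $Y$ follows from its stable loop. Conditioning the two priors on these events costs at most $0.03+Cb$ in total. It remains to compare the laws of $(X,R)$ under the unconditioned priors.

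*Step 1: reversing the dependence.* Define

$$\eta_h=\frac r\tau\sum_{t=1}^{n-h}R_tR_{t+h},\qquad\eta(z)=\sum_{h=1}^{n-1}\eta_hz^h.$$

Let $\mathbb P'$ be the law under which $R$ is standard Gaussian and, given $R$, the sequence $w=(1-\eta(L))\varepsilon$ is standard Gaussian on $J$. The map $\varepsilon\mapsto w$ has determinant 1. With expectations under $\mathbb P$ and sums over $t\in J$,

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\tfrac12E[\operatorname{tr}H-\log\det(I+H)]-E\sum_h\eta_h\sum_t\varepsilon_t\varepsilon_{t-h}+\tfrac12E\sum_t(\eta(L)\varepsilon_t)^2.\tag{4}$$

We have $H\succeq-I/2$, and $x-\log(1+x)\le x^2/2-x^3/3+x^4/2$ for $x\ge-1/2$. By (3), the first term of (4) is at most $A/2+C(b+r^2)$.

Next, $E[\eta_h\mid\varepsilon]=(r/\tau)\sum_{i=1}^{n-h}H_{i,i+h}$ and $E[H_{i,i+h}\sum_t\varepsilon_t\varepsilon_{t-h}]=r$. The second term of (4), with its sign, is therefore exactly $-A$.

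For the third term, Isserlis' formula gives

$$E[\eta_h\eta_{h'}\mid\varepsilon]=(r/\tau)^2\big[(n-h)\mathbf 1_{h=h'}+\Phi_{hh'}+\Psi_{hh'}\big].$$

Here $\Phi_{hh'}$ is a sum of $O(n)$ entries of $H$, and $\Psi_{hh'}$ is a sum of $O(n^2)$ products of two entries. Also,

$$\sum_t\varepsilon_{t-h}\varepsilon_{t-h'}=(|J|-h)\mathbf 1_{h=h'}+\Xi_{hh'},$$

where $\Xi_{hh'}$ is a centered quadratic form of the kind considered above. The cumulant bounds give

$$E\Phi_{hh'}=0,\qquad|E\Phi_{hh'}\Xi_{hh'}|\le Cn,\qquad|E\Psi_{hh'}|+|E\Psi_{hh'}\Xi_{hh'}|\le Cn^2/\tau.$$

Sum over $h,h'$ and use $|J|\le\tau+n$ and $n\le\tau$. The third term is at most $A/2+Cb$. The multiples of $A$ cancel, leaving

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le C(b+r^2).$$

*Step 2: absorbing $\eta$ into the loop.* Under $\mathbb P'$, the $\eta_h$ are centered and uncorrelated. Cauchy–Schwarz and hypercontractivity give

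$$E\|\eta\|^2\le b/n,\qquad E\|\eta\|_\infty^2\le b,\qquad\tau E\int|\eta|^4\le Cb.$$

Condition on $\theta$ and $R$ with $\|\theta\|_\infty,\|\eta\|_\infty\le1/8$. This excludes probability at most $0.01+64b$, and $X$ then has bounded covariance norm.

Compare its law with that of the process satisfying $a_{\theta+\eta}(L)X=$ white noise on $J$, with the same earlier history. Both have unit innovation variances, so their divergence is

$$\tfrac12\sum_{t\in J}E\big(a_{\theta+\eta}(L)X_t-w_t\big)^2.$$

We have $w_t=(1-\eta(L))a_\theta(L)X_t$ except at the first $n-1$ times of $J$, where the difference has variance at most $C\|\eta\|^2$. On the unit circle,

$$|a_{\theta+\eta}-(1-\eta)a_\theta|\le C(|\eta|^2+4^{-K}).$$

The divergence is thus at most $C(n\|\eta\|^2+\tau\int|\eta|^4+\tau16^{-K})$, whose expectation is at most $C(b+1/\gamma)$.

*Step 3: removing the shift.* We have reached a law in which $R$ is standard Gaussian and $X$ has loop parameter $\theta+\eta(R)$. Replacing this parameter by $\theta$ gives the law under the first prior. This costs at most $E\|\eta\|^2/(2s^2)\le Cb\log n$ in KL.

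By Pinsker's inequality and the triangle inequality, the total distance is at most $0.04+C(b+\sqrt{b\log n}+r+\gamma^{-1/2})$. This is below $0.1$ for small $c$ and large $\gamma_0$. ∎

For fixed small $\rho$, Theorem 3 shows that the anomaly size must be at least of order $\gamma^{2/3}/(\log\gamma)^{1/3}$.

## 6 CONCLUSION

For centered linear Gaussian systems with a known normal regime, under boundedness and excitation, we determined the worst-case anomaly size needed to detect changed direct effects. For fixed $d$, fixed small $\rho$ and large $\gamma$, it has order $(d\gamma/\rho^2)^{4/5}$. The linear dependence on $\gamma$ in EasyRCA can thus be improved to this order and no further, even with unlimited normal data. We did not optimize the constants.

For the well-conditioned two-vertex system, our bounds place the exponent between $2/3$ and $4/5$, and its exact value remains open. Finite normal samples, non-Gaussian noise and shifts in the mean are also left for future work.
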